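# On the Worst-Case Cost of Canonicity in Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Bringing a Sentential Decision Diagram (SDD) into reduced (canonical) form for the same vtree can increase its size exponentially. We determine how large the increase can be and which vtrees allow it. An SDD of size $O(m)$ over $m$ variables can have a reduced form of size $\Omega(4^m/m^4)$, nearly the square of its truth table. This is optimal up to a polynomial factor, since no reduced SDD is larger than $2\cdot4^m$. On every vtree whose largest left subtree has $\lambda$ variables, the worst-case blowup factor is between $\Omega(2^\lambda/\lambda^9)$ and $O(4^\lambda)$. Finally, we characterize the classes of vtrees on which reduced SDDs have an `Apply` function that is polynomial in the sizes of the inputs and the vtree. They are exactly those on which reduced SDDs can be converted in polytime to and from OBDDs with the same variable order. All results are unconditional and keep the vtree fixed.

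## 1 Introduction

The Sentential Decision Diagram (Darwiche 2011) is a target language for knowledge compilation that generalizes the Ordered Binary Decision Diagram (OBDD; Bryant 1986). An OBDD follows a variable order, whereas an SDD follows a binary tree of variables, called a vtree. SDDs over a common vtree can be combined by a polytime `Apply` function, and each Boolean function has a unique *reduced* SDD for each vtree. Bottom-up compilers would like to rely on both properties.

Van den Broeck and Darwiche (2014) showed that the two properties conflict. Their main theorem gives SDDs of size $O(m^2)$ whose reduced forms, for the same vtree, are exponentially large. The proof uses $m=2n+1$ variables and exhibits $2^n$ elements, so the bound it establishes is $\Omega(2^{m/2})$. They also showed that `Apply` and conditioning can blow up a reduced SDD, and that `Apply` remains polytime on *bounded* vtrees, whose left subtrees have constant size.

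Bova (2016) gave a shorter proof of an exponential blowup, using the hidden weighted bit function and another specially chosen vtree. More recently, the conflict motivated a different canonical language (Capelli et al. 2026). Kahdian et al. (2027) showed that every vtree is exponentially bad for some function with a small OBDD. Their functions have no small SDD at all on that vtree, so that result does not measure the cost of reduction.

This work leaves two questions, which to our knowledge have not been answered: how much can reduction cost, and which vtrees incur the cost? We answer both.

First, we improve the main theorem of Van den Broeck and Darwiche on both sides. The input size drops to $O(m)$, and the output size rises to $\Omega(4^m/m^4)$. The base $4$ is optimal. In particular, the size $2^m$ of a truth table is not the limit for reduced SDDs.

Second, we show that the blowup needs no special vtree. It occurs on every vtree, at a rate exponential in the size of the largest left subtree.

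Third, we give a necessary and sufficient condition for a class of vtrees to support a polytime `Apply` on reduced SDDs, counting the vtree as part of the input. The condition is strictly weaker than boundedness, and strictly weaker than the condition for polytime reduction.

As in the original theorem, the input and output always share a vtree. We make no claim about procedures that may change it.

## 2 Background

Variables are written in upper case, their values in lower case, and sets of either in bold. We identify $\bot,\top$ with $0,1$, write $[\cdot]$ for the truth value of a statement, and write $f|\mathbf x$ for the restriction of $f$ by $\mathbf x$. Logarithms are binary.

### The SDD Representation

A *vtree* is an ordered full binary tree whose leaves are distinct variables. We identify a node $v$ with its subtree and write $v=(v^l,v^r)$ when it is internal. A vtree is *right-linear* if all left children are leaves, and *left-linear* if all right children are leaves.

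A *partition* is a set of consistent, mutually exclusive and exhaustive functions. An SDD for a vtree is a constant, a literal, or a *decision node* $\{(p_1,s_1),\dots,(p_k,s_k)\}$ at some internal vtree node $v$. The *primes* $p_i$ are SDDs for $v^l$ that form a partition, and the *subs* $s_i$ are SDDs for $v^r$. The node computes $\bigvee_i p_i\wedge s_i$. The *size* of an SDD is the number of *elements* $(p_i,s_i)$ in its distinct decision nodes.

A function $f$ over $v$ has a unique *compressed partition at $v$*. Its subs are the distinct restrictions $f|\mathbf x$, where $\mathbf x$ instantiates $v^l$. The prime of a sub $s$ accepts the $\mathbf x$ with $f|\mathbf x=s$.

The *reduced* (compressed and trimmed) SDD of $f$ is unique and has the following form (Darwiche 2011). If $f$ is not a constant or literal, take its compressed partition at the lowest vtree node containing all variables on which $f$ depends. Represent the primes and subs recursively, with one node per function. We write $\|f\|$ for the resulting size.

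Two facts follow directly. Deleting variables on which $f$ does not depend, and contracting the vtree accordingly, leaves the reduced SDD unchanged. Also $\|\neg f\|\le2\|f\|$, since a decision node is negated by negating its subs.

### Vtree Parameters

The *left depth* $d(T)$ is the largest number of left edges on a root-to-leaf path of $T$. For $c\ge1$, let $\lambda_c(T)$ be the largest number of variables in a left child that is followed by at least $c$ variables in the left-to-right order of $T$. It is $0$ if there is no such child. Thus $\lambda(T):=\lambda_1(T)$ is the size of the largest left subtree.

### Counting the Nodes of a Reduced SDD

We track the functions in a reduced SDD through sets $D_v(f)$ of consistent functions over $v$. At the root, the set is $\{f\}$, or empty if $f=\bot$. For internal $v$, each $g\in D_v(f)$ contributes the following, using its compressed partition at $v$:

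- to $D_{v^r}(f)$, its consistent subs;
- to $D_{v^l}(f)$, the primes of its consistent subs, and also their disjunction.

This disjunction is obtained from $g$ by existentially quantifying the variables of $v^r$, and we call it the *projection* of $g$. The *width* of $f$ is $\mathrm{wd}(f)=\max_v|D_v(f)|$. Bova and Szeider (2017) use a related count per vtree node.

Let $C(f)$ consist of the two constants, the functions computed by nodes of the reduced SDD of $f$, and their negations.

**Lemma 1.** *On a vtree with $m$ variables, the following hold.*

*(a) If $g\in C(f)$ is over an internal node $v$, then its primes, subs and projection at $v$ belong to $C(f)$. Hence $\mathrm{wd}(g)\le4\|f\|+4$ for all $g\in C(f)$.*

*(b) In the reduced SDD of $f$, each decision node at $v$ computes a member of $D_v(f)$ or its negation. Hence $\|f\|\le4m\cdot\mathrm{wd}(f)^2$.*

*(c) If $f$ and $g$ depend on disjoint sets of variables, then $\mathrm{wd}(f\wedge g)\le\mathrm{wd}(f)\,\mathrm{wd}(g)$.*

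*Proof.* (a) If $g$ depends on both children of $v$, then $g$ or $\neg g$ is a decision node at $v$. These two functions have the same primes and opposite subs. Otherwise, all primes and subs of $g$ are among $g,\neg g,\top,\bot$. The projection is $\top$ or the negation of the prime with sub $\bot$. By induction, $D_u(g)\subseteq C(f)$ for every $u$. The SDD has at most $2\|f\|+1$ nodes, so $|C(f)|\le4\|f\|+4$.

(b) A member of $D_v(f)$ that depends only on a child $u$ of $v$ also belongs to $D_u(f)$, as its own sub or projection. Moreover, if $g$ or $\neg g$ is in $D_v(f)$, then up to negation each nonconstant prime of $g$ is in $D_{v^l}(f)$ and each nonconstant sub is in $D_{v^r}(f)$. The first claim follows by induction from the root. So there are at most $2\,\mathrm{wd}(f)$ decision nodes at $v$, each with at most $\mathrm{wd}(f)+1$ elements.

(c) We claim that each member of $D_v(f\wedge g)$ has the form $f'\wedge g'$ with $f'\in D_v(f)$ and $g'\in D_v(g)$. Restriction and projection act separately on the two factors. A consistent conjunction over two given disjoint sets of variables determines both of its factors. Therefore the prime of a consistent sub $s\wedge s'$ is the conjunction of the primes of $s$ and $s'$. The claim follows by induction from the root. ∎

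A literal has width $1$. A parity constraint has width at most $3$, because its sets $D_v$ contain only $\top$ and the even and odd parities of its variables under $v$.

## 3 Complexity of Reducing an SDD

We begin with an upper bound. Its proof also shows what a worst case must look like.

**Theorem 2.** *For every vtree with $m$ variables and left depth $d$, and every function $f$ over it,*
$$\|f\|\le\min\{\,2\cdot4^m,\ 4m\,2^{m+d}\,\}.$$

*Proof.* For $g$ over $v$, let $\#g$ be its number of models over the variables of $v$. Put $M_v=\sum_{g\in D_v(f)}\#g$.

The distinct subs of $g$ have at most $\#g$ models in total, so $M_{v^r}\le M_v$. The projection of $g$ has at most $\#g$ models, and the primes of consistent subs divide these models among themselves. So $M_{v^l}\le2M_v$. It follows that $M_v\le2^{m+d_v}$, where $d_v$ counts the left edges above $v$.

For $g\in D_v(f)$, the compressed partitions of $g$ and $\neg g$ each have at most $\#g+1\le2\#g$ elements. Lemma 1(b) gives
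$$\|f\|\le4\sum_{v\text{ internal}}M_v\le4\cdot2^m\sum_{v\text{ internal}}2^{d_v}.$$
The last sum is at most $m2^d$. It is also less than $2^{m-1}$, because the $i$th of the $m-1$ internal nodes in preorder has $d_v\le i-1$. ∎

To approach $4^m$, almost every variable must double $M_v$, and the resulting functions must remain distinct. An SDD of linear size can achieve this.

**Theorem 3.** *For all sufficiently large $m$, there are a vtree $T_m$ and a function $f_m$ over $m$ variables such that $f_m$ has an SDD of size $O(m)$ for $T_m$, while its reduced SDD for $T_m$ has size $\Omega(4^m/m^4)$.*

*Proof.* Let $n\ge2$ and $\theta=\lceil\log n\rceil$. Fix a partition $\tau_1,\dots,\tau_n$ into terms over $\theta$ ordered variables, as follows. Take the $2^{\theta-1}$ complete terms over the last $\theta-1$ variables, and split $n-2^{\theta-1}$ of them on the first variable.

We use two lists $\mathbf A,\mathbf B$ of $\theta$ variables each, and further variables $X_1,\dots,X_n,E,F,W$. Let $j=j(\mathbf A)$ and $i=i(\mathbf B)$ be the indices for which $\tau_j(\mathbf A)$ and $\tau_i(\mathbf B)$ hold. Define
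$$f=\begin{cases}X_i\oplus\big(E\wedge[i=j]\big)&\text{if }F=0,\\ E\vee X_j&\text{if }F=1.\end{cases}$$
Let $V_0$ be right-linear over $\mathbf A,E$, and let $S$ be right-linear over $\mathbf B,F$, in these orders. Put
$$V_k=(V_{k-1},X_k)\quad(1\le k\le n),\qquad U=(V_n,S),\qquad T=(U,W).$$
The function does not depend on $W$. We take the device of an unused rightmost variable from Van den Broeck and Darwiche (2014).

We first construct the small SDD. The following $6n+1$ functions form a partition over $U$, and $f$ is constant on each:

- $\gamma\wedge\ell\wedge(\tau_i(\mathbf B)\wedge\neg F)$, where $1\le i\le n$, $\ell\in\{X_i,\neg X_i\}$, and $\gamma$ is $\tau_i(\mathbf A)\wedge E$ or its negation;
- $(\tau_j(\mathbf A)\wedge\neg E)\wedge\ell\wedge F$, where $1\le j\le n$ and $\ell\in\{X_j,\neg X_j\}$;
- $E\wedge F$.

Use them as the primes of a root decision node with constant subs.

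To represent these primes, observe that nonconstant functions $\alpha$ and $\beta$ on the left and right of a vtree node satisfy
$$\alpha\wedge\beta=\{(\alpha,\beta),(\neg\alpha,\bot)\},\qquad \neg(\alpha\wedge\beta)=\{(\alpha,\neg\beta),(\neg\alpha,\top)\}.\tag{1}$$
Call a complete term over a suffix of a right-linear vtree a *suffix term*. Each of $V_0$ and $S$ has fewer than $2^{\theta+2}<8n$ suffix terms. By (1), all these terms and their negations need only $O(n)$ elements together. Each prime is then obtained by at most two more uses of (1). So the SDD has size $O(n)$, and all its nodes below the root are reduced.

We now bound the reduced SDD from below. We have $f\in D_U(f)$, since $f$ is its own projection. Fix a nonzero vector $\mathbf s\in\{0,1\}^n$, and let $\mathbf s^{(j)}$ be $\mathbf s$ with bit $j$ flipped. Consider the consistent function $F\vee s_{i(\mathbf B)}$ over $S$. By the definition of $f$, an instantiation $(\mathbf a,e,\mathbf x)$ of $V_n$ yields this sub exactly when
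$$\big(e=0,\ \ \mathbf x=\mathbf s,\ \ s_{j(\mathbf a)}=1\big)\quad\text{or}\quad\big(e=1,\ \ \mathbf x=\mathbf s^{(j(\mathbf a))}\big).\tag{2}$$
Hence the function $g_n$ with models (2) belongs to $D_{V_n}(f)$.

Next fix any $J\subseteq\{1,\dots,n\}$. For $k=n,\dots,1$, let
$$g_{k-1}=\begin{cases}\exists X_k.\,g_k&\text{if }k\in J,\\ g_k|(X_k=s_k)&\text{if }k\notin J.\end{cases}$$
Every $g_k$ is consistent, because (2) has a model of the first kind and that model survives all steps. Moreover, each $(\mathbf a,e)$ extends to at most one model of $g_k$. This is true of (2), and both operations preserve it.

We claim that $g_{k-1}\in D_{V_{k-1}}(f)$. If $k\in J$, it is the projection of $g_k$. If $k\notin J$, uniqueness of extensions shows that the two restrictions of $g_k$ on $X_k$ are mutually exclusive. So $g_{k-1}$ is exactly the prime of $g_k$ whose sub is the literal $[X_k=s_k]$. This proves the claim.

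A model of the second kind in (2) survives all steps exactly when its flipped bit lies in $J$. Therefore
$$g_0(\mathbf a,0)=s_{j(\mathbf a)},\qquad g_0(\mathbf a,1)=[\,j(\mathbf a)\in J\,].$$
Thus $g_0$ determines both $\mathbf s$ and $J$, and
$$\mathrm{wd}(f)\ge(2^n-1)\,2^n.\tag{3}$$
By Lemma 1(a), $\|f\|=\Omega(4^n)$. There are $m=n+2\theta+3$ variables and $2^\theta<2n$, so $4^n\ge4^m/(1024\,m^4)$. The remaining values of $m$ are reached by adding at most two unused variables. ∎

The same growth rate arises when a single transformation is applied to an SDD that is already reduced.

**Theorem 4.** *For all sufficiently large $m$, there are a vtree with $m$ variables, a function $g$ with $\|g\|=O(m)$, and a variable $W$, such that the reduced SDDs of $g|W$, $g\wedge W$, $g\vee\neg W$ and $\exists W.g$ for this vtree all have size $\Omega(4^m/m^6)$.*

The proof is in the appendix. By Theorem 2, the base $4$ is optimal for each of these transformations.

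## 4 Arbitrary Vtrees

The vtree of Theorem 3 was designed for the proof. We now let the vtree be given.

**Theorem 5.** *Let $T$ be any vtree with $\lambda=\lambda(T)\ge4$, and let $d=d(T)$.*

*(a) Some function has an SDD of size $O(\lambda^6)$ for $T$, and a reduced SDD for $T$ of size at least $2^\lambda/(8\lambda^3)-2$.*

*(b) Every SDD of size $s\ge1$ for $T$ has a reduced form of size $O(s\cdot\min\{4^\lambda,\ \lambda2^{\lambda+d}\})$.*

*The implied constants do not depend on $T$.*

The worst-case ratio of output size to input size therefore lies between $\Omega(2^\lambda/\lambda^9)$ and $O(4^\lambda)$. Both bases occur. Theorem 3 attains base $4$. When $d=O(\log\lambda)$, the ratio is $2^\lambda$ up to a factor polynomial in $\lambda$. For a balanced vtree, for example, it is $2^{m/2}$ up to a polynomial factor.

Our hard function is a multiplexer whose address is read last, a standard source of lower bounds (Wegener 2000; Xue, Choi, and Darwiche 2012). Small unreduced SDDs for related storage access functions appear in Bova (2016) and Bollig and Buttkus (2019). On an arbitrary vtree, a restriction of the multiplexer need not occur as a prime. We add parity checks that force it to occur.

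**Lemma 6.** *Let $U$ be any vtree with $k\ge4$ variables, let $\theta=\lceil\log k\rceil$, and let $K\ge1$ be an integer. There is a function $h$ over $U$ with the following properties.*

*(a) $\mathrm{wd}(h)\ge2^{k-(K+2)\theta+2}-1$.*

*(b) There is a partition with between $2$ and $2K+1$ members, each of reduced size $O(k\,16^{k/K+\theta}\,9^{K\theta})$, such that $h$ is the disjunction of at most $K$ members.*

*(c) If $K=1$, then $h$ is also a disjunction of members of a partition with at most $4k+1$ members, each of reduced size $O(k\,9^\theta)$.*

*Proof.* Walk down from the root of $U$. Move to the right child if it has at least $\theta$ variables. Otherwise move to the left child if it has at least $\theta$ variables, and otherwise stop. The final node $v^*$ has between $\theta$ and $2\theta-2$ variables. Every subtree hanging to the right of the walk has fewer than $\theta$ variables.

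Let $\mathbf A$ consist of $\theta$ variables of $v^*$, and let $\mathbf X$ consist of all variables outside $v^*$. Then $|\mathbf X|\ge k-2\theta+2\ge1$. Fix a map $\mu$ from the instantiations of $\mathbf A$ onto the indices of $\mathbf X$.

Divide $\mathbf X$ into groups $\mathbf X_1,\dots,\mathbf X_K$ of size at most $\lceil k/K\rceil$. Color $\mathbf X$ with $\theta$ colors so that no right-hanging subtree repeats a color. A *class* consists of the variables with a given group and color. There are at most $K\theta$ classes. Let $G$ state that every class has even parity, and put
$$h=G\wedge X_{\mu(\mathbf A)}.$$

(a) Let $\mathbf x$ be a nonzero model of $G$. For $v$ on the walk, let $h_v$ be $h$ with all variables outside $v$ set as in $\mathbf x$. It is consistent, since $\mathbf A$ can address a $1$ in $\mathbf x$. We show by induction that $h_v\in D_v(h)$.

After a right step, $h_{v^r}$ is a sub of $h_v$. At a left step, each variable of $v^r$ is the only member of its class in $v^r$. The parity checks thus allow each instantiation of $v^l$ at most one extension to a model of $h_v$. It follows that $h_{v^l}$ is the prime whose sub is the complete term given by $\mathbf x$ on $v^r$.

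At the end, $h_{v^*}(\mathbf a)=x_{\mu(\mathbf a)}$, which determines $\mathbf x$. Since $G$ has at least $2^{|\mathbf X|-K\theta}$ models, (a) follows.

(b) Take $\neg G$ together with the consistent functions among
$$p_{i,b}=G\wedge[\mathbf A\text{ addresses a variable of }\mathbf X_i]\wedge[X_{\mu(\mathbf A)}=b],$$
for $1\le i\le K$ and $b\in\{0,1\}$. They form a partition, and $h=\bigvee_i p_{i,1}$.

Each $p_{i,b}$ is the conjunction of a function of $\mathbf X_i\cup\mathbf A$ and at most $K\theta$ parity constraints, all on disjoint variables. By Theorem 2 and Lemma 1(a), the first factor has width $O(4^{k/K+\theta})$. Lemma 1(c) then gives $\mathrm{wd}(p_{i,b})=O(4^{k/K+\theta}3^{K\theta})$, and Lemma 1(b) gives the stated size. Likewise, $\|\neg G\|\le2\|G\|\le8k\,9^{K\theta}$.

(c) Take $\neg G$ and the consistent functions $G\wedge[\mathbf A=\mathbf a]\wedge[X_{\mu(\mathbf a)}=b]$. There are at most $2^{\theta+1}+1\le4k+1$ in total. After substituting $b$ into its parity check, each of the latter is a conjunction of literals and at most $\theta$ parity constraints on disjoint variables. Its width is at most $3^\theta$, and Lemma 1(b) applies. ∎

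*Proof of Theorem 5.* (a) Apply Lemma 6 with $K=1$ to a left child $U$ with $\lambda$ variables. At the parent of $U$, form a decision node with the primes of Lemma 6(c) and constant subs. This represents $h$ in size $O(\lambda^2 9^\theta)=O(\lambda^6)$. Since $2^\theta<2\lambda$, we have $\mathrm{wd}(h)\ge2^\lambda/(2\lambda^3)-1$. Now use Lemma 1(a).

(b) Let $\alpha$ be an SDD of size $s$ for $f$, and call the rightmost path of $T$ its *spine*. Consider a decision node $g$ of the reduced SDD at a spine node $v$. It is reached from the root through subs only, so $g=f|\mathbf x$ for some instantiation $\mathbf x$ of the variables outside $v$.

Follow $\mathbf x$ through the decision nodes of $\alpha$ on the spine above $v$, always taking the sub whose prime is satisfied. We reach a node $\beta$ with $\beta|\mathbf x=g$. Since $g$ depends on both children of $v$, the node $\beta$ is a decision node at $v$ and computes $g$. It has at least as many elements as the compressed partition of $g$. Different $g$ give different $\beta$, so the reduced SDD has at most $s$ elements on the spine.

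Every other decision node belongs to the reduced SDD of one of at most $2s+1$ functions that each lie within a left subtree. These functions are the root, or primes and subs of spine elements. Theorem 2 bounds the size of each. ∎

## 5 Which Vtrees Support a Polytime `Apply`?

Let $\mathcal T$ be any class of vtrees. In this section, *polytime* means polynomial in the size of the input diagrams and the number $m$ of variables in their vtree $T\in\mathcal T$.

Theorem 5 does not settle the complexity of `Apply`, whose inputs must already be reduced. That complexity also depends on how many variables follow a large left subtree.

**Theorem 7.** *The following are equivalent.*

1. *There is an integer $c\ge1$ such that $\lambda_c(T)\le c\log m$ for every $T\in\mathcal T$.*
2. *Reduced SDDs for $T\in\mathcal T$ can be converted in polytime to and from OBDDs with the left-to-right order of $T$.*
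3. *`Apply`, with reduced inputs and output, is polytime on $\mathcal T$.*
4. *Conditioning on a literal, with reduced input and output, is polytime on $\mathcal T$.*

*If they fail, then for every $e$ there are $T\in\mathcal T$, a function $g$ and a variable $W$ such that $\|g|W\|$ and $\|g\wedge W\|$ both exceed $(\|g\|+m)^e$.*

*Proof.* We use two standard facts about OBDDs (Bryant 1986; Wegener 2000). For a fixed order, reduction, conditioning, binary Boolean operations and equivalence testing take polytime. The nodes of a reduced OBDD correspond to the distinct restrictions of its function by instantiations of prefixes of the order.

The first fact shows that 2 implies 3 and 4. The appendix proves that the final statement holds whenever 1 fails, so each of 3 and 4 implies 1. It remains to show that 1 implies 2.

Let $b=\lambda_c(T)$, so $2^b\le m^c$, and let $q=2^{2^c}$. We may assume $m\ge c$. Let $\mathbf Z$ be the last $c$ variables, and let $P$ be the path from the root to the first of them. Subtrees hanging to the left of $P$ have at most $b$ variables each. Those hanging to the right contain $c-1$ variables in total, so $P$ has fewer than $c$ left edges. Consequently, every internal vtree node has a left child with at most $b$ variables or a right child with fewer than $c$ variables. Call it *narrow* in the first case. At all other nodes, compressed partitions have at most $q$ elements.

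*From SDD to OBDD.* Suppose the reduced SDD has $N$ nodes. Put
$$w_0=N2^b+2,\qquad w_t=w_0+N(qw_{t-1})^q.$$
Let $v$ lie on $P$, with $t$ left edges of $P$ below it. We claim that an SDD node for the subtree $v$ has at most $w_t$ distinct restrictions on any fixed prefix.

Follow the right edges of $P$ from $v$ to the node $v'$ at which $P$ ends or turns left. Given an instantiation of the prefix, follow subs through the decision nodes on this stretch above $v'$, for as long as their left variables are fully assigned.

If the prefix contains no variable of $v'$, the restriction is a constant or is determined by the SDD node reached and at most $b$ assigned values. This gives at most $w_0$ possibilities. Otherwise, the restriction is a constant or a restriction of an SDD node $g$ for the subtree $v'$. If $v'$ is a leaf, it is constant. If not, the compressed partition of $g$ at $v'$ has at most $q$ elements. Its primes are constants, SDD nodes for the left child of $v'$, or their negations, and so have at most $w_{t-1}$ restrictions each. Its subs have at most $q$ restrictions each. The claim follows by induction on $t$.

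Since $t<c$, every SDD node has an OBDD of polynomial size. We compute these OBDDs bottom-up. At a narrow vtree node, build a complete decision tree on the left variables, attach the OBDDs of the appropriate subs, and reduce. At any other node, combine the primes and subs by a constant number of binary operations.

*From OBDD to SDD.* Suppose $f$ has an OBDD with $N$ nodes. For $v$ on $P$, let $\mathbf y$ instantiate the variables of $v$ outside $\mathbf Z$, and let $\mathbf z$ instantiate those in $\mathbf Z$. We claim that every $g\in D_v(f)$ has the form
$$g(\mathbf y,\mathbf z)=\psi(f|\mathbf x\mathbf y,\ \mathbf z),\tag{4}$$
where $\mathbf x$ is a fixed instantiation of the variables to the left of $v$. The first argument of $\psi$ is one of the $q$ Boolean functions of $\mathbf Z$.

This is true at the root. A right step extends $\mathbf x$. At a left step, $v^r$ contains only variables of $\mathbf Z$. The sub selected by an instantiation of $v^l$ is then determined by $f|\mathbf x\mathbf y$ and the $\mathbf Z$-values in $v^l$. So the primes and the projection again have form (4).

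There are at most $N$ choices of $f|\mathbf x$ and a constant number of choices of $\psi$. Thus $|D_v(f)|=O(N)$. Each function (4) also has at most $\max\{N,q\}$ restrictions per prefix. By Lemma 1(b), the reduced SDD has $O(mN)$ decision nodes on $P$, each with at most $\max\{2^b,q\}$ elements. Whenever the root, or a prime or sub of these nodes, lies in a hanging subtree, it contributes size at most $2\cdot4^{\max\{b,c\}}$ by Theorem 2. So the reduced SDD has polynomial size, and each of its nodes has an OBDD of polynomial size.

We construct it top-down, representing functions by reduced OBDDs and processing each function once. For a given function, find the lowest vtree node containing the variables it depends on. If this node is narrow, enumerate the left instantiations and group those with equal restrictions. Otherwise, enumerate the at most $q$ candidate subs. The prime of a candidate is a conjunction of at most $2^c$ restrictions of the function or their negations, and we keep it if it is consistent. All steps take polytime. ∎

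**Corollary 8.** *Arbitrary SDDs can be reduced in polytime on $\mathcal T$ if and only if $\lambda(T)=O(\log m)$ on $\mathcal T$.*

*Proof.* If $\lambda(T)/\log m$ is unbounded, Theorem 5(a) gives outputs of superpolynomial size. Otherwise, run the two conversions above with $c=1$. They only need $2^b$ to be polynomial in $m$. Now $P$ has no left edge and every internal node is narrow, so the first conversion does not need a reduced input. ∎

Table 1 lists some consequences. The third row separates the two problems. It includes the vtrees on which Bova (2016) observed a blowup under reduction.

| Class of vtrees | Reduction | `Apply` and conditioning on reduced SDDs |
|---|:-:|:-:|
| right-linear or bounded | √ | √ |
| all left subtrees of size $O(\log m)$ | √ | √ |
| $(U,R)$ with $U$ right-linear and $R$ of fixed size | • | √ |
| balanced | • | • |
| left-linear | • | • |

*Table 1: √ marks a polytime algorithm, and • marks outputs of superpolynomial size.*

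Van den Broeck and Darwiche (2014) also asked whether SDDs on bounded vtrees can be exponentially smaller than OBDDs with the same left-to-right order. The conversion with $c=1$ shows that they cannot.

## 6 Conclusions

For a fixed vtree, reducing an SDD of linear size can produce size $4^m$ up to a polynomial factor, and no function does worse. Every vtree with a large left subtree suffers a blowup exponential in the size of that subtree. A class of vtrees supports a polytime `Apply` on reduced SDDs exactly when those SDDs are polytime equivalent to OBDDs with the same order. So restricting the shape of vtrees cannot secure a polytime `Apply` on reduced SDDs while keeping a superpolynomial advantage over OBDDs.

Our bounds do not identify the exact exponent for each individual vtree of large left depth. They also leave open how far beyond polynomial the cost of `Apply` is on left-linear vtrees.

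## Appendix: Lower Bounds for Transformations

We prove Theorem 4 and the remaining part of Theorem 7. In both, we start from a function $h$ of large width that is a disjunction of functions with small reduced SDDs. We build a small reduced SDD that keeps these functions apart until it is transformed.

The first construction gives the functions distinct subs. This idea is due to Van den Broeck and Darwiche (2014) and is also used by Bova (2016). We use binary labels to save variables.

**Lemma 9.** *Let $p_1,\dots,p_K$ be a partition over $U$, with $K\ge2$, whose reduced SDDs have total size $s$ when shared nodes are counted once. Let $h$ be a disjunction of some of them. Let $R$ be a vtree with $\lceil\log K\rceil+1$ new variables, the leftmost being $W$. On $(U,R)$ there is a function $g$ with $\|g\|\le s+O(K^3)$ such that $h\in C(g')$ for each*
$$g'\in\{g|W,\ \ g\wedge W,\ \ g\vee\neg W,\ \ \exists W.g\}.$$
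*If $R$ is right-linear, then $\|g\|\le s+O(K)$.*

*Proof.* Let $c_i$ be the constant value of $h$ on $p_i$. Choose distinct complete terms $t_i$ over the variables of $R$ other than $W$. Put
$$\sigma_i=(W\wedge c_i)\vee(\neg W\wedge t_i),\qquad g=\bigvee_i p_i\wedge\sigma_i.$$
The subs $\sigma_i$ are distinct and nonconstant, so $\{(p_i,\sigma_i)\}_i$ is the root of the reduced SDD. Each sub has size $O(K^2)$ by Theorem 2. If $R$ is right-linear, the $t_i$ are suffix terms, and all subs together have size $O(K)$.

Finally, $g|W=h$. If $h$ is consistent, it is also the prime of the sub $W$ in $g\wedge W$, and of the sub $\top$ in $g\vee\neg W$ and $\exists W.g$. Lemma 1(a) completes the proof. ∎

*Proof of Theorem 4.* Apply Lemma 9, with $R$ right-linear, to the vtree $U$, the function $f$ and the $6n+1$ primes from the proof of Theorem 3. Then $\|g\|=O(n)$. By (3) and Lemma 1(a), all four outputs have size $\Omega(4^n)$. There are $m=n+3\log n+O(1)$ variables, so $4^n=\Omega(4^m/m^6)$. Other values of $m$ need only $O(1)$ unused variables. ∎

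Lemma 9 needs several variables in a single right subtree. When every right subtree above $U$ is a leaf, the projections on the way down can merge functions with distinct labels. The next construction prevents this.

**Lemma 10.** *Let $K\ge2$ be a power of two, let $p_1,\dots,p_K$ be functions over $U$, and let $r=1+K(K-1)+\log K$. Extend $U$ by $r$ variables, each added as the right child of a new root, and let $W$ be the last one added. There is a function $g$ with*
$$\|g\|\le4^{r+1}+2\sum_i\|p_i\|$$
*such that $\bigvee_i p_i$ belongs to both $C(g|W)$ and $C(g\wedge W)$.*

*Proof.* Put $L=K(K-1)$. From the root downward, name the new variables $W,Y_1,\dots,Y_L,\mathbf I$. Identify the instantiations of $\mathbf I$ with $1,\dots,K$.

A *letter* $ab\in\{00,01,10,11\}$ acts on a function $f$ at a variable $Y$ by
$$f\ \mapsto\ [\,f|\neg Y=a\,]\wedge[\,f|Y=b\,],$$
where the comparisons are pointwise. At a vtree node with right child $Y$, the consistent results are exactly the primes of $f$. A *word* $\omega$ applies its first letter at $W$, its second at $Y_1$, and so on. We write $\omega(f)$ for the result.

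*Construction.* For $1\le i\le K$ and $\beta\in\{0,1\}$, define functions of $W,Y_1,\dots,Y_\ell$ by
$$\varphi^\beta_{i,0}=\beta,\qquad \varphi^\beta_{i,\ell}=(\neg Y_\ell\wedge\varphi^\beta_{i,\ell-1})\vee(Y_\ell\wedge\kappa_{i,\ell}).$$
To define the $\kappa_{i,\ell}$, match the stages $\ell=1,\dots,L$ with the triples $(i,j,\varepsilon)$, where $i<j$ and $\varepsilon\in\{00,11\}$. At the stage of $(i,j,\varepsilon)$, use the following values.

| $\varepsilon$ | $\kappa_{i,\ell}$ | $\kappa_{j,\ell}$ | all other indices |
|---|---|---|---|
| $11$ | $W\vee\forall W.\varphi^0_{i,\ell-1}$ | $W\vee\forall W.\varphi^1_{i,\ell-1}$ | $\top$ |
| $00$ | $\neg W\wedge\exists W.\varphi^0_{i,\ell-1}$ | $\neg W\wedge\exists W.\varphi^1_{i,\ell-1}$ | $\bot$ |

Note that $\kappa_{j,\ell}$ is built from index $i$. At $W$, the letter $11$ acts as $\forall W$ and the letter $00$ acts as $\neg\exists W$. So every word $\omega$ of length $\ell$ that starts with $\varepsilon$ satisfies
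$$\omega(\kappa_{i,\ell})=\omega(\varphi^0_{i,\ell-1}),\qquad \omega(\kappa_{j,\ell})=\omega(\varphi^1_{i,\ell-1}).\tag{5}$$
With $\mathbf u$ instantiating $U$, define
$$g(w,\mathbf y,i,\mathbf u)=\varphi^{\,p_i(\mathbf u)}_{i,L}(w,\mathbf y).$$

*The input is small.* Say that a word $\omega$ of length $\ell+1$ *detects* $i$ if the bits $\omega(\varphi^0_{i,\ell})$ and $\omega(\varphi^1_{i,\ell})$ differ. For $\omega$ of length $\ell\ge1$,
$$(\omega\cdot ab)(\varphi^\beta_{i,\ell})=[\,\omega(\varphi^\beta_{i,\ell-1})=a\,]\wedge[\,\omega(\kappa_{i,\ell})=b\,].$$
So if $\omega\cdot ab$ detects $i$, then $\omega$ detects $i$ and $b=\omega(\kappa_{i,\ell})$. The only detecting words of length one are $00$ and $11$.

Suppose a word of length $L+1$ detects two indices $i<j$. It starts with some $\varepsilon\in\{00,11\}$. Let $\ell$ be the stage of $(i,j,\varepsilon)$, and let $\omega\cdot ab$ be its prefix of length $\ell+1$. This prefix detects both indices, so $\omega(\kappa_{i,\ell})=b=\omega(\kappa_{j,\ell})$. By (5), $\omega$ does not detect $i$, a contradiction.

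Thus each word of length $L+1$ detects at most one index. The image of $g$ under such a word depends on $\mathbf u$ only through a single $p_i(\mathbf u)$. Further letters preserve this property. Hence every word of length $r$ maps $g$ to a constant, some $p_i$, or some $\neg p_i$.

Now descend the reduced SDD of $g$. Above $U$, its subs are constants or literals, and passing to a prime applies a letter. Skipping a variable on which the current function does not depend applies the letter $11$. So there are fewer than $4^r$ decision nodes above $U$, each with at most four elements. All other decision nodes belong to the reduced SDDs of the $p_i$ and $\neg p_i$. This proves the size bound.

*The outputs contain the disjunction.* Let $C$ be either $C(g|W)$ or $C(g\wedge W)$. The letter $01$ at $W$ maps $g\wedge W$ to $g|W$, so $g|W\in C$ by Lemma 1(a).

At each stage, $\kappa_{i,\ell}|W$ is a constant $c_\ell$ independent of $i$. Hence $g|W=H_L$, where
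$$H_0=p_{\mathbf I},\qquad H_\ell=(\neg Y_\ell\wedge H_{\ell-1})\vee(Y_\ell\wedge c_\ell).$$
Apply the letter with $a=1$ and $b=c_1$ at $Y_1$. It replaces $H_1$ by $H_0$, and replaces each later constant by a constant. The result has the same form with one stage fewer. After $L$ such steps we obtain $p_{\mathbf I}\in C$. Projecting away the variables of $\mathbf I$ gives $\bigvee_i p_i\in C$. ∎

*Completion of the proof of Theorem 7.* Suppose condition 1 fails. Given $e\ge1$, fix a power of two $K>4e$ and let $r$ be as in Lemma 10. For every $c\ge\max\{r^2,2K\}$, some $T\in\mathcal T$ has a left child $u$ with more than $c\log m$ variables, followed by at least $c$ variables. In particular $m>c$, so we can let $m$ grow with $K$ fixed.

Keep $k=K\lceil\log m\rceil$ variables of $u$ and contract it to a vtree $U$. Apply Lemma 6, in which now $\theta=O(\log\log m)$. We get a function $h$ with
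$$\mathrm{wd}(h)\ge m^{K-o(1)}.$$
It is the disjunction of at most $K$ members of a partition with at most $2K+1$ members, each of reduced size at most $m^{4+o(1)}$.

The variables following $u$ lie in the subtrees hanging to the right of the path from the root to $u$. Since $c\ge r^2$, one of two cases applies.

- One of these subtrees has at least $r\ge\lceil\log(2K+1)\rceil+1$ variables. We contract $T$ to the form $(U,R)$ and apply Lemma 9.
- There are at least $r$ such subtrees. We keep one variable from each of $r$ of them and apply Lemma 10 to the members whose disjunction is $h$, padded with $\bot$ if necessary.

In both cases, $\|g\|\le m^{4+o(1)}$ and $h\in C(g|W)\cap C(g\wedge W)$. By Lemma 1(a), both outputs have size at least $m^{K-o(1)}$. Restoring the unused variables changes none of these sizes. Since $K>4e$, both outputs exceed $(\|g\|+m)^e$ for large $m$. ∎
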